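\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage{fullpage,parskip}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Capa}{Cap}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbbm{1}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\MI}{\mathrm{I}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}

\title{A Cut-Set Theorem for Decentralised Bandits\\ over Unknown Noisy Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study agents who collaborate on a multi-armed bandit problem through a memoryless network whose topology and noise are unknown to them, and we determine the optimal asymptotic regret exactly. The agents can divide the Lai--Robbins regret into given shares if and only if every group of agents makes up for the exploration it omits with an equal amount of Shannon information from outside the group. One algorithm attains the optimum on every strongly connected network, and on no network does it leave an agent asymptotically worse off than playing alone. For gossip networks we obtain a combinatorial formula for the regret, the exact communication rate needed to match a centralised learner, and the exact price of guarding against malicious agents as well.
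\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit problem an agent repeatedly chooses one of $K$ arms and receives a random reward. Arm $k$ has an unknown mean $\mu_k$, and each play of it adds $\Delta_k:=\mu_\star-\mu_k$ to the regret $\Reg_T$, where $\star$ is the best arm. For Bernoulli rewards, Lai and Robbins \cite{lai} showed that an algorithm with sub-polynomial regret on all instances must satisfy
\begin{equation}\label{eq:LR}
\liminf_{T\to\infty}\frac{\E[\Reg_T]}{\log T}\ \ge\ \sum_{k\ne\star}\frac{\Delta_k}{\KL(\mu_k,\mu_\star)} .
\end{equation}
The reason is that the agent needs $\log T$ nats of evidence against each suboptimal arm. The KL-UCB algorithm attains the bound \cite{garivier,book}.

Now let $N$ agents face the same arms. In the gossip model of \cite{sankararaman,chawla}, each agent occasionally receives the id of one arm from a random neighbour. Newton, Ganesh and Reeve \cite{newton} proved that this is enough for the \emph{total} regret to match \eqref{eq:LR}. Their algorithm relies on its links: if the links into an agent are stuck on a bad arm, that agent can suffer linear regret. They close by asking for algorithms which withstand both faulty communication and malicious agents.

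Several papers treat parts of this question. With perfect links, very few messages suffice to attain \eqref{eq:LR} \cite{wang}. Link failures, delays and corrupted rewards are considered in \cite{madhushani}, and malicious agents in \cite{vial1,vial2}, with bounds on the order of the regret. Noisy channels to or from a single learner are studied in \cite{mayekar,karakas}, and \cite{zhang} uses universal decoding to synchronise two players. There is also a literature on hypothesis testing over known noisy channels, see for example \cite{jakovetic,sreekumar}. None of these works gives the counterpart of \eqref{eq:LR} for a network of agents with faulty links.

We find that counterpart. We treat the network as Lai and Robbins treat the arms: it is unknown, and the regret must be sub-polynomial whatever it turns out to be. Our contributions are the following.
\begin{itemize}
\item We characterise the attainable regrets (Theorem \ref{thm:main}). With $\beta\log T$ rounds of communication, each agent $n$ can pay a fraction $x_n$ of the single-agent regret if and only if, for some joint law of the channel inputs $Z$,
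\[
\sum_{n\in S}\Big(x_n+\beta\,\MI(Z^{S^c};Y^n\mid Z^S)\Big)\ge1\qquad\text{for every non-empty set $S$ of agents.}
\]
Here $Y^n$ is what agent $n$ receives and $\MI$ is mutual information. The network may have cycles, interference and anonymous senders. The result holds for every class of bandit models in which a single agent can attain the Graves--Lai bound.
\item We give an algorithm which attains the optimum without being told the network. Under the schedules of \cite{newton} it matches \eqref{eq:LR}, with the regret split equally, at any level of noise which leaves the network strongly connected.
\item We allow malicious agents in addition to faulty links in gossip networks, and determine exactly what this protection costs when no attack takes place (Theorem \ref{thm:gossip}). Without malicious agents we obtain a formula for the total regret, and a sharp threshold for matching \eqref{eq:LR} (Corollary \ref{cor:partition}).
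\end{itemize}

\section{Setting and algorithm}\label{sec:setting}

There are $N\ge2$ agents and $K\ge 2$ arms. A bandit model $\nu=(\nu_1,\dots,\nu_K)$ belongs to a known class $\mathcal M$, all of whose members have finite means and a unique best arm. At each time step every agent plays an arm and receives an independent reward from it. Let $V^n_k(T)$ count the plays of arm $k$ by agent $n$ up to time $T$, so that $\E[\Reg^n_T]=\sum_k\Delta_k\E[V^n_k(T)]$. Put $\Delta_{\min}:=\min_{k\ne\star}\Delta_k$. Logarithms are natural.

Let $\Alt(\nu)$ consist of those $\nu'\in\mathcal M$ for which $\nu'_\star=\nu_\star$, the best arm is not $\star$, and all the divergences $\KL(\nu_k,\nu'_k)$ are finite. The constant of Graves and Lai \cite{graves} is
\begin{equation}\label{eq:GL}
c(\nu):=\inf\Big\{\sum_{k\ne\star}\eta_k\Delta_k:\ \eta\ge0,\ \sum_{k\ne\star}\eta_k\KL(\nu_k,\nu'_k)\ge1\text{ for all }\nu'\in\Alt(\nu)\Big\}.
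\end{equation}
We assume that $c(\nu)<\infty$, and that some single-agent algorithm $\mathfrak B$ has expected regret at most $(c(\nu)+o(1))\log H$ over horizon $H$, for every $\nu\in\mathcal M$. It may know $H$. For Bernoulli arms with means in $(0,1)$, $c(\nu)$ is the right side of \eqref{eq:LR} and we may take $\mathfrak B$ to be KL-UCB \cite[Theorem 10.6]{book}.

Communication takes place in rounds, at the end of known time steps $A_1<A_2<\cdots$. We assume that
\begin{equation}\label{eq:schedule}
\log(A_{j+1}/A_j)\to1/\beta\qquad\text{for some }\beta\in(0,\infty].
\end{equation}
The number $J(T)$ of rounds up to time $T$ then satisfies $J(T)/\log T\to\beta$. The polynomial schedules of \cite{newton} have $\beta=\infty$.

In round $j$ each agent $m$ chooses an input $Z^m_j$ from a finite alphabet $\cZ$. Each agent $n$ then receives an output $Y^n_j$ in a finite alphabet $\cY$, with law $W_n(\cdot\,|Z_j)$, where $Z_j=(Z^1_j,\dots,Z^N_j)$. The outputs are independent given $Z_j$ and the past. We call any such collection of kernels $W=(W_n)_{n\in[N]}$ a \emph{network}. For example, in \cite{newton} we have $\cZ=\cY=[K]$ and $Y^n=Z^Q$ for a random neighbour $Q$. We draw an edge $m\to n$ if $W_n(\cdot\,|z)\ne W_n(\cdot\,|z')$ for some $z,z'$ which differ only in coordinate $m$, and call $W$ \emph{strongly connected} if this graph is.

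The agents know $N$, the alphabets and their own indices. Their decisions may be randomised, and depend only on their own plays, rewards, inputs and outputs. An algorithm is \emph{consistent} if $\E[\Reg^n_T]=o(T^a)$ for all $a>0$, all agents $n$, all $\nu\in\mathcal M$ and all networks $W$. It is \emph{safe} if, more strongly, $\limsup_T\E[\Reg_T^n]/\log T\le c(\nu)$ in all these cases.

For a law $p$ on $\cZ^N$ and $n\in S\subseteq[N]$, write $z^S=(z^m)_{m\in S}$ and define
\[
W^S_n(y|z^S):=\sum_{z'}p(z'|z^S)W_n(y|z'),\qquad
\MI_n(S;p,W):=\sum_zp(z)\KL\big(W_n(\cdot\,|z),W^S_n(\cdot\,|z^S)\big).
\]
When $z^S$ has probability zero we take $W_n^S(\cdot\,|z^S)$ to be uniform. Thus $\MI_n(S;p,W)=\MI(Z^{S^c};Y^n|Z^S)$ for $Z\sim p$. This is a linear combination of entropies, so it is continuous in $(p,W)$. We write $x(S):=\sum_{n\in S}x_n$.

In our algorithm (Algorithm \ref{alg}) each agent holds one arm, which it chooses from its own rewards alone. It uses the network only to test whether everybody else holds the same arm. While these tests succeed it does just its share of the exploration. When one fails, it catches up with what it would have done alone.

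\textbf{Epochs and trials:} Put
\[
s_i:=i^2,\qquad \ell_i:=s_{i+1}-s_i,\qquad g_i:=\sqrt i,\qquad\tau_i:=\lceil e^{s_i}\rceil .
\]
Epoch $i$ is the time interval $(\tau_i,\tau_{i+1}]$. A \emph{trial of size $h$} is a fresh run of $\mathfrak B$ for $\lceil e^h\rceil$ steps, with fresh private randomness. It returns its most played arm, and is \emph{wrong} if that arm is not $\star$. All ties are broken by fixed rules. An agent begins epoch $i$ with at most seven trials, each of size at most $s_i/2+g_i$. For $i\ge3$ these are over by time $2\tau_i$. The agents use only the rounds in $(2\tau_i,\tau_{i+1}]$. By \eqref{eq:schedule}, the number of these rounds divided by $\ell_i$ tends to $\beta$. They are spent on a short agreement stage, followed by a confirmation stage of $L_i$ rounds.

\textbf{Plans:} Epoch $i$ has an integer resolution $d=d_i$, specified below. Let $\mathcal K^n_d$ be the set of kernels for agent $n$ whose entries are positive multiples of $1/d$, and put $\mathcal W_d:=\prod_n\mathcal K_d^n$. Every kernel is within $O(1/d)$ of $\mathcal K^n_d$ in the supremum norm. Let $\mathcal P_d$ be the set of laws on $\cZ^N$ whose masses are multiples of $1/q$, where $q:=d$. For $\hat W\in\mathcal W_d$ and $p\in\mathcal P_d$ define the rates
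\[
R_n(S):=\max\{0,\ \MI_n(S;p,\hat W)-d^{-1/2}\}.
\]
A pair $(p,x)\in\mathcal P_d\times[0,1]^N$ is \emph{admissible} for $\hat W$ if
\begin{equation}\label{eq:admissible}
\ell_i\,x(S)+L_i\sum_{n\in S}R_n(S)\ge\ell_i\qquad\text{for all non-empty }S\subseteq[N].
\end{equation}
This always holds for $x=(1,\dots,1)$. Fix a norm on $\mathbb R^N$ which is \emph{monotone}, meaning that $0\le x\le x'$ implies $\|x\|\le\|x'\|$. The sum norm measures total regret, and the maximum norm measures the worst individual regret. The \emph{plan} of $\hat W$ is an admissible pair which minimises $\|x\|$, selected by a rule common to all agents.

\textbf{Agreement stage:} This stage consists of slots. A \emph{slot} runs $\lfloor\sqrt i\rfloor$ times through a fixed list of all $z\in\cZ^N$, using one round for each position $z$. Agent $m$ \emph{follows the list} if it sends $z^m$ at position $z$. Every agent records the empirical law of its outputs at each position in the slot.

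In the first slot everybody follows the list, and agent $n$ rounds its empirical kernel to a nearest member of $\mathcal K_d^n$. It describes this member by $\lceil\log_2|\mathcal K^n_d|\rceil$ bits. The bits of all the agents are then spread, one at a time, as follows. The owner of the bit sets a flag equal to it, and the others set their flags to $0$. The agents take turns, one slot each, for $N-1$ cycles. In its turn, agent $m$ follows the list if its flag is $1$ and sends a fixed symbol otherwise. The other agents follow the list. Each of them raises its flag to $1$ if, at two positions which differ only in coordinate $m$, its empirical laws are more than $2/d$ apart in the supremum norm. An agent's final flag is its copy of the bit.

Each agent decodes its bits into some $\hat W\in\mathcal W_d$, using a default value if they are meaningless. Its \emph{label} is $(a,\hat W)$, where $a$ is the arm it holds. Different agents may end up with different labels.

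\textbf{Confirmation stage:} Let $\Lambda:=[K]\times\mathcal W_d$ be the set of labels and $\Omega:=[q]^\Lambda$. Let $L_i$ be the largest multiple of $|\Omega|$ which fits into the remaining rounds, and let $\omega_1,\dots,\omega_{L_i}$ list each element of $\Omega$ equally often. For a label $\lambda=(a,\hat W)$ with plan $(p,x)$, fix a map $\psi_\lambda:[q]\to\cZ^N$ which carries the uniform law to $p$. The \emph{codeword} of $\lambda$ is
\[
z_j(\lambda):=\psi_\lambda(\omega_j(\lambda)),\qquad j=1,\dots,L_i .
\]
At a uniformly random index $j$, the codewords of distinct labels are therefore independent. An agent $n$ with label $\lambda$ sends $z^n_j(\lambda)$ in the $j$th round of the stage. Numbering its outputs in the same way, it computes for every $S\ni n$ the score
\[
\Sigma_n(S):=\sum_{j=1}^{L_i}\log\frac{\hat W_n\big(Y^n_j\,\big|\,z_j(\lambda)\big)}{\hat W^S_n\big(Y^n_j\,\big|\,z^S_j(\lambda)\big)} .
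\]
It \emph{passes} if $\Sigma_n(S)\ge L_iR_n(S)$ for every $S\ni n$ with $R_n(S)>0$.

Finally, we let $d_i\to\infty$ so slowly that $d_i$, $|\Omega|$ and the number of slots are all at most $\log i$ for large $i$. The agreement stage then takes $o(\ell_i)$ rounds, and so
\begin{equation}\label{eq:L}
L_i/\ell_i\to\beta .
\end{equation}
The algorithm starts at an epoch $i_1\ge3$ from which everything above is well defined and $L_i\ge1$. None of these choices depends on $\nu$ or $W$.

\begin{algorithm}[ht]
\DontPrintSemicolon
Play arm $1$ until time $\tau_{i_1}$. Set $a^n_{i_1-1}\leftarrow1$, $u^n_{i_1-1}\leftarrow0$ and $u^n_{i_1}\leftarrow s_{i_1}$\;
\For{$i=i_1,i_1+1,\dots$}{
\emph{Check:} run two trials of size $(u^n_i-u^n_{i-1})/2+g_i$\;
\eIf{both return $a^n_{i-1}$}{$a^n_i\leftarrow a^n_{i-1}$\;}{\emph{Reset:} run five trials of size $s_i/2+g_i$, and let $a^n_i$ be their commonest result\;}
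Play $a^n_i$ until time $\tau_{i+1}$. Meanwhile run the agreement stage, obtaining $\hat W$ with plan $(p,x)$, and then the confirmation stage with label $(a^n_i,\hat W)$\;
\eIf{agent $n$ passes}{$u^n_{i+1}\leftarrow u^n_i+x_n\ell_i$\;}{$u^n_{i+1}\leftarrow s_{i+1}$\;}
}
\caption{Confirm or Explore (at agent $n$)}\label{alg}
\end{algorithm}

The level $u^n_i$ measures how much evidence agent $n$ has gathered for itself. It is non-decreasing in $i$ and never exceeds $s_i$.

\section{Theoretical analysis and regret bounds}

With the convention $\infty\cdot0=0$, let $\cC_\beta(W)$ be the set of $x\in[0,\infty)^N$ for which there is a law $p$ on $\cZ^N$ such that
\begin{equation}\label{eq:cut}
x(S)+\beta\sum_{n\in S}\MI_n(S;p,W)\ge1\qquad\text{for all non-empty }S\subseteq[N].
\end{equation}
Our main result says that this is exactly the set of attainable shares of the regret.

\begin{thm}\label{thm:main}
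Suppose that the schedule satisfies \eqref{eq:schedule}.
\begin{enumerate}
\item[(i)] For every consistent algorithm, every network $W$ and every $\nu$ with $c(\nu)>0$, all limit points as $T\to\infty$ of the vector
\[
\Big(\min\Big\{1,\frac{\E[\Reg^n_T]}{c(\nu)\log T}\Big\}\Big)_{n\in[N]}
\]
belong to $\cC_\beta(W)$.
\item[(ii)] For every network $W^\circ$ and every $x^\circ\in\cC_\beta(W^\circ)$ there is a safe algorithm which, on $W^\circ$, satisfies $\limsup_T\E[\Reg^n_T]/\log T\le x^\circ_n\,c(\nu)$ for all $n$ and $\nu$.
\item[(iii)] Algorithm \ref{alg} is safe. For every strongly connected $W$ and every $\nu$ it satisfies
\[
\lim_{T\to\infty}\frac{\big\|(\E[\Reg^n_T])_{n\in[N]}\big\|}{\log T}=c(\nu)\inf_{x\in\cC_\beta(W)}\|x\| .
\]
\end{enumerate}
\end{thm}

If $\beta=\infty$ and $W$ is strongly connected, then a uniform $p$ removes every constraint except $x([N])\ge1$. With the maximum norm, each agent therefore pays $(c(\nu)/N+o(1))\log T$, however noisy the network is. At the other extreme, the proof of (i) uses only that $J(T)/\log T\to\beta$, and it remains valid for $\beta=0$. So with $o(\log T)$ rounds no agent gains anything from collaboration, even if the links happen to be perfect. In between, one nat of mutual information entering a group replaces exactly one nat of its exploration.

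Condition \eqref{eq:cut} resembles the cut-set bound of network information theory \cite{elgamal}, except that information is added over receivers. For the transmission of messages the cut-set bound is not attainable in general. Our agents only have to confirm a belief which they already share, and for this task \eqref{eq:cut} is exact.

We first outline the proof. For the upper bound we must show that an agent holds a wrong arm at time $t$ with probability somewhat below $1/t$. Let $S$ be the set of holders of some wrong label. To keep their arm for another epoch, all of them must be misled both by their own trials and by the network. By \eqref{eq:admissible} this has probability at most $e^{-\ell_i}$, whichever set $S$ is. Apart from very unlikely fresh errors, the set of mistaken agents can only shrink, and it can do so at most $N-1$ times before it vanishes. So we may multiply these probabilities over almost all epochs. For the lower bound, a group $S$ must rule out that another arm is best \emph{and} that everything it seems to hear from outside is noise.

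Several ingredients are borrowed. The most played arm is used as a recommendation in \cite{chawla,newton}. Confirming a tentative decision goes back to Yamamoto and Itoh \cite{yamamoto}, and a fallback after a failed check is used for bandits in \cite{optimism}. Our score is Shannon's information density \cite{shannon}, and comparison with a channel that ignores its input is the device behind the meta-converse of \cite{ppv}.

We now fix $\nu$ and an arbitrary network $W$. Constants may depend on both, but not on $i$ or $T$. Trials use fresh rewards, so the first lemma also applies conditionally on the past.

\begin{lemma}\label{lem:trial}
For each $\epsilon>0$ there is $C_\epsilon$ such that a trial of size $h\ge0$ has expected regret at most $(c(\nu)+\epsilon)h+C_\epsilon$. Moreover, there is $i_0\ge i_1$ such that for $i\ge i_0$ and $0\le v\le s_i$, a trial of size $v/2+g_i$ is wrong with probability at most $e^{-(v+g_i)/2}$, and a reset in epoch $i$ selects a suboptimal arm with probability at most $10e^{-3s_i/2}$.
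\end{lemma}
\begin{proof}
The first claim follows from the assumption on $\mathfrak B$. A wrong trial spends at least half of its steps on suboptimal arms. By Markov's inequality its probability is at most $2\Delta_{\min}^{-1}((c(\nu)+1)h+C_1)e^{-h}$. For $h=v/2+g_i$ the factor before $e^{-h}$ is $O(i^2)$, which is eventually below $e^{g_i/2}$. A reset can err only if at least three of its five trials are wrong.
\end{proof}

The next lemma shows that no network can make disagreement look like agreement, except with small probability. It does not require $\hat W$ to be close to $W$.

\begin{lemma}\label{lem:sound}
Condition on the history up to the start of a confirmation stage. Let $S\neq\emptyset$ be the set of all agents holding a given label $\lambda=(a,\hat W)$. Then the scores $\Sigma_n(S)$, $n\in S$, are independent and satisfy $\E[e^{\Sigma_n(S)}]\le1$. In particular, all agents in $S$ pass with probability at most $\exp(-L_i\sum_{n\in S}R_n(S))$.
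\end{lemma}
\begin{proof}
The labels determine all inputs during the stage, so the outputs are independent across agents and rounds. For $\omega\in\Omega$ put $z=\psi_\lambda(\omega(\lambda))$. In a round with $\omega_j=\omega$, the agents in $S$ send $z^S$. The others send a vector $\zeta$ which depends only on the coordinates of $\omega$ other than $\lambda$. Hence $\E[e^{\Sigma_n(S)}]=\prod_j\phi(\omega_j)$, where
\[
\phi(\omega):=\sum_yW_n(y|z^S,\zeta)\,\frac{\hat W_n(y|z)}{\hat W^S_n(y|z^S)} .
\]
Let $\omega$ be uniform on $\Omega$. Then $z$ has law $p$ and is independent of $\zeta$. For each $y$, the fraction therefore has conditional mean $1$ given $(z^S,\zeta)$, and so $\phi$ has mean $1$. Since the $\omega_j$ cover $\Omega$ evenly, the inequality of arithmetic and geometric means gives $\prod_j\phi(\omega_j)\le1$. The last claim follows by applying Markov's inequality to each $n\in S$ with $R_n(S)>0$.
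\end{proof}

Let $B_i:=\{n:a^n_i\ne\star\}$ be the set of mistaken agents, and let $\mathcal F_i$ be the history of the whole system up to time $2\tau_i$. Put $\sigma_i:=s_i+\sum_{r=1}^ig_r$. For $i>i_0$ define the $\mathcal F_i$-measurable events
\begin{align*}
\mathcal D_i&:=\{\text{some $n\in B_i$ has $u^n_i=s_i$ or resets in epoch $i$}\},\\
\mathcal E_i&:=\mathcal D_i^c\cap\{B_i=B_{i-1}\ne\emptyset\},
\end{align*}
and let $\mathcal D_{i_0}$ be the sure event. We bound their probabilities in turn.

\begin{lemma}\label{lem:fresh}
There is a constant $C$ such that $\Prob(\mathcal D_i)\le Ce^{-\sigma_i}$ for all $i\ge i_0$.
\end{lemma}
\begin{proof}
Fix $n$ and put $\Phi_i:=\1\{n\in B_i\}\exp(u^n_i+\sigma_i-s_i)$. Let $i>i_0$. If $n\in B_i$, then either a reset erred in epoch $i$, or $n\in B_{i-1}$ and both trials of the check were wrong. The level $u^n_i$ is determined at time $\tau_i$. Given the history up to that time, both trials are wrong with probability at most $\exp(-(u^n_i-u^n_{i-1})-g_i)$, by Lemma \ref{lem:trial}. Therefore
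\[
\E[\Phi_i]\le\E[\Phi_{i-1}]+10\exp(\sigma_i-3s_i/2).
\]
The last term is summable, because $\sigma_i/s_i\to1$. So $\E[\Phi_i]$ is bounded, and $\Prob(n\in B_i,\,u^n_i=s_i)=O(e^{-\sigma_i})$. An erroneous reset also has probability $O(e^{-\sigma_i})$. Now sum over $n$.
\end{proof}

\begin{lemma}\label{lem:persist}
For all $i\ge i_0$ we have $\Prob(\mathcal E_{i+1}\mid\mathcal F_i)\le e^{-(\sigma_{i+1}-\sigma_i)}$.
\end{lemma}
\begin{proof}
We may suppose that $B_i\ne\emptyset$. Condition further on the history up to the start of the confirmation stage of epoch $i$. Let $\lambda$ be the label of the first agent in $B_i$, let $(p,x)$ be its plan, and let $S$ be the set of all its holders. The label includes the arm, so $S\subseteq B_i$.

On $\mathcal E_{i+1}$, each $n\in S$ lies in $B_{i+1}$, has $u^n_{i+1}<s_{i+1}$ and does not reset in epoch $i+1$. So it passes in epoch $i$, and both trials of its next check are wrong. After a pass these trials have size $x_n\ell_i/2+g_{i+1}$, and they are independent across agents given the history up to time $\tau_{i+1}$. Lemmas \ref{lem:sound} and \ref{lem:trial} bound the probability by
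\[
\exp\Big(-L_i\sum_{n\in S}R_n(S)\Big)\exp\big(-\ell_ix(S)-|S|g_{i+1}\big).
\]
By \eqref{eq:admissible} this is at most $e^{-\ell_i-g_{i+1}}=e^{-(\sigma_{i+1}-\sigma_i)}$.
\end{proof}

\begin{prop}\label{prop:error}
On every network, $\sum_i\tau_{i+1}\Prob(B_i\ne\emptyset)<\infty$.
\end{prop}
\begin{proof}
Suppose that $i\ge i_0$ and $B_i\ne\emptyset$. Let $r\in[i_0,i]$ be the last epoch for which $\mathcal D_r$ occurs. An agent changes its arm only by a reset, so $B_r\supseteq B_{r+1}\supseteq\dots\supseteq B_i$. At most $N-1$ of these inclusions are strict. Thus $\mathcal E_j$ occurs for all $j\in(r,i]$ outside a set of at most $N-1$ exceptions.

There are at most $(i+1)^N$ choices of $r$ and the exceptional set. For each choice we apply Lemma \ref{lem:fresh} once and Lemma \ref{lem:persist} repeatedly. Since $\sigma_j-\sigma_{j-1}\le3i$ for $j\le i$, we obtain
\[
\Prob(B_i\ne\emptyset)\le C(i+1)^N\exp(-\sigma_i+3Ni).
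\]
Finally, $\sigma_i\ge s_i+\frac23i^{3/2}$ and $\tau_{i+1}\le2e^{s_i+2i+1}$. So the $i$th term of the series is at most $\exp(-\frac23i^{3/2}+O(i))$.
\end{proof}

It follows that an agent's regret is governed by its level.

\begin{cor}\label{cor:regret}
On every network, $\E[\Reg^n_T]\le c(\nu)\E[u^n_i]+o(s_i)$, uniformly over $T$ in epoch $i$. In particular, the algorithm is safe.
\end{cor}
\begin{proof}
We bound the regret up to time $\tau_{i+1}$. The plays outside trials contribute $O(1)$, by Proposition \ref{prop:error}. A reset in epoch $r>i_0$ requires that $B_{r-1}\ne\emptyset$ or that a trial of the check is wrong. Its probability is at most $\Prob(B_{r-1}\ne\emptyset)+2e^{-g_r/2}$ and its conditional expected cost is $O(s_r)$. So resets also contribute $O(1)$. By Lemma \ref{lem:trial}, the costs of the checks telescope to at most
\[
(c(\nu)+\epsilon)\Big(\E[u^n_i]+2\sum_{r\le i}g_r\Big)+2iC_\epsilon\ \le\ c(\nu)\E[u^n_i]+\epsilon s_i+O_\epsilon(i^{3/2}),
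\]
and $\epsilon$ is arbitrary. Safety follows from $u^n_i\le s_i\le\log T$.
\end{proof}

So far we have used only that each agent's plan is admissible and is determined by its label. We next show that on a strongly connected network the agents usually agree on a good plan. Let $\mathcal G_i$ be the event that in epoch $i$ all agents hold the same label $(\star,\hat W)$, that $\|\hat W-W\|_\infty\le C_0/d_i$, and that all agents pass.

\begin{lemma}\label{lem:good}
If $W$ is strongly connected and $C_0$ is a large enough constant, then $\Prob(\mathcal G_i^c)=O(i^{-4})$.
\end{lemma}
\begin{proof}
Given the history before a slot, an agent's outputs at one position are $\lfloor\sqrt i\rfloor$ i.i.d.\ variables. By Hoeffding's inequality, every empirical frequency in the agreement stage is within $1/d$ of its conditional mean, except with probability at most
\[
2N|\cZ|^N|\cY|(\log i)\exp\big(-2\lfloor\sqrt i\rfloor/\log^2i\big)=O(i^{-4}).
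\]
Suppose that this is so. Then each rounded kernel is within $C_0/d$ of the true one. If agent $m$ has flag $0$ in its turn, then positions which differ only in coordinate $m$ have the same input, and no flag is raised. Now let it have flag $1$, and let $m\to n$ be an edge. For large $i$, the output laws of $n$ at some two such positions are more than $4/d$ apart, so $n$ raises its flag. After $N-1$ cycles every agent thus has the correct bit, and all agents obtain the same $\hat W$. By Proposition \ref{prop:error}, they all hold $\star$ with probability $1-O(i^{-4})$.

When all labels equal $\lambda=(\star,\hat W)$, the inputs in the confirmation stage are exactly $z_j(\lambda)$. Their empirical law is $p$. The entries of $\hat W$ are at least $d^{-2}$, so the terms of $\Sigma_n(S)$ lie in $[-2\log d,2\log d]$. For large $i$ it follows that, conditionally on the labels,
\[
\frac{\E[\Sigma_n(S)]}{L_i}\ge\MI_n(S;p,\hat W)-\frac{2C_0|\cY|\log d}{d}\ge\MI_n(S;p,\hat W)-\frac{1}{2\sqrt d}.
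\]
By Hoeffding's inequality, a given comparison with $R_n(S)>0$ fails with probability at most $\exp(-L_i/(32\,d\log^2d))$. This is $O(i^{-4})$ by \eqref{eq:L}, and there are fewer than $N2^N$ comparisons.
\end{proof}

\begin{lemma}\label{lem:plan}
Let $x^\circ\in\cC_\beta(W)$ and $\epsilon>0$, and put $x_n:=\min\{1,x^\circ_n+\epsilon\}$. For all large $i$ there is $p\in\mathcal P_d$ such that $(p,x)$ is admissible for every $\hat W\in\mathcal W_d$ with $\|\hat W-W\|_\infty\le C_0/d$.
\end{lemma}
\begin{proof}
Let $p^\circ$ be a law for which $x^\circ$ satisfies \eqref{eq:cut}, and let $p$ be a nearest member of $\mathcal P_d$. By continuity, $R_n(S)\to\MI_n(S;p^\circ,W)$ uniformly over these $\hat W$. By \eqref{eq:L},
\[
\liminf_{i\to\infty}\ \min_{\hat W}\ \frac{L_i}{\ell_i}\sum_{n\in S}R_n(S)\ \ge\ \beta\sum_{n\in S}\MI_n(S;p^\circ,W)\ \ge\ 1-x^\circ(S),
\]
and this includes the case $\beta=\infty$. For each non-empty $S$ we have either $x(S)\ge1$ or $x(S)\ge x^\circ(S)+\epsilon$. Hence \eqref{eq:admissible} holds for large $i$.
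\end{proof}

The last lemma is the change of measure behind the lower bound. It remains true if the agents share a random seed.

\begin{lemma}\label{lem:lower}
Consider any consistent algorithm. Let $S\ne\emptyset$ and $\nu'\in\Alt(\nu)$. For $n\in S$, let $W'_n(\cdot\,|z)$ be a kernel which depends only on $z^S$. Then, with expectations taken under $(\nu,W)$,
\[
\sum_{n\in S}\Big\{\sum_{k\ne\star}\E[V^n_k(T)]\KL(\nu_k,\nu'_k)+\sum_{j=1}^{J(T)}\E\Big[\KL\big(W_n(\cdot\,|Z_j),W'_n(\cdot\,|Z_j)\big)\Big]\Big\}\ge(1-o(1))\log T .
\]
\end{lemma}
\begin{proof}
Put $W'_n:=W_n$ for $n\notin S$. Let $\Prob$ be the law of the whole history up to time $T$ under $(\nu,W)$. Let $\Prob'$ be its law in a hybrid system, in which the network is $W'$, the agents in $S$ draw rewards from $\nu'$, and the others draw rewards from $\nu$. The decision rules are the same in both systems. By the chain rule, the left side of the claim equals $\KL(\Prob,\Prob')$.

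Under $W'$, nothing that happens outside $S$ affects the agents in $S$. Their histories therefore have the same law under $\Prob'$ as in the instance $(\nu',W')$. Fix $n\in S$ and let $\mathcal H:=\{V^n_\star(T)>T/2\}$. Consistency on the two instances and Markov's inequality give $\Prob(\mathcal H^c)+\Prob'(\mathcal H)\le T^{-1+o(1)}$. The claim now follows from the Bretagnolle--Huber inequality $\Prob(\mathcal H^c)+\Prob'(\mathcal H)\ge\frac12e^{-\KL(\Prob,\Prob')}$ \cite[Theorem 14.2]{book}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Take a sequence of horizons along which the vector converges to $x$, and suppose first that $\beta<\infty$. Pass to a subsequence along which $\E[V^n_k(T)]/\log T\to\eta^n_k\in[0,\infty]$ for all $n$ and $k\ne\star$, and along which the average of the laws of $Z_1,\dots,Z_{J(T)}$ converges to some $p$. We verify \eqref{eq:cut} for this $p$.

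We need only consider sets $S$ with $x(S)<1$. For these, $\eta_k:=\sum_{n\in S}\eta^n_k$ is finite and $\sum_{k\ne\star}\eta_k\Delta_k=c(\nu)x(S)$. Apply Lemma \ref{lem:lower} with
\[
W'_n(y|z):=(1-\delta)W^S_n(y|z^S)+\delta/|\cY|,\qquad0<\delta<1.
\]
The function $z\mapsto\KL(W_n(\cdot\,|z),W'_n(\cdot\,|z))$ is finite, and its mean under $p$ is at most $\MI_n(S;p,W)-\log(1-\delta)$. Divide by $\log T$, take the limit along the subsequence, and then let $\delta\to0$. This gives
\[
\sum_{k\ne\star}\eta_k\KL(\nu_k,\nu'_k)\ \ge\ \gamma:=1-\beta\sum_{n\in S}\MI_n(S;p,W)\qquad\text{for all }\nu'\in\Alt(\nu).
\]
If $\gamma>0$ then $\eta/\gamma$ is feasible in \eqref{eq:GL}, so $c(\nu)x(S)\ge\gamma c(\nu)$. Thus $x(S)\ge\gamma$ in all cases, which is \eqref{eq:cut}.

If $\beta=\infty$, take $p$ uniform instead. Then \eqref{eq:cut} is trivial unless $W_n(\cdot\,|z)$ depends only on $z^S$ for every $n\in S$. In that case the same argument with $W'=W$ gives $x(S)\ge1$.

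(iii) Safety is Corollary \ref{cor:regret}, and the lower bound on the limit follows from (i) and the monotonicity of the norm. For the upper bound write $u_i=(u^n_i)_{n\in[N]}$ and $\Gamma:=\inf_{x\in\cC_\beta(W)}\|x\|$. On $\mathcal G_i$ we have $u_{i+1}-u_i=\ell_ix$, where $x$ comes from the common plan. Lemma \ref{lem:plan} shows that $\|x\|\le\Gamma+o(1)$, uniformly on $\mathcal G_i$. Off $\mathcal G_i$, each level increases by at most $s_{i+1}$. By Lemma \ref{lem:good},
\[
\|\E[u_i]\|\le\sum_{r<i}\big(\ell_r(\Gamma+o(1))+O(r^{-2})\big)+O(1)=(\Gamma+o(1))s_i .
\]
Corollary \ref{cor:regret} completes the proof.

(ii) Modify Algorithm \ref{alg} by leaving the rounds of the agreement stage unused. Every agent takes $\hat W$ to be the same nearest member of $\mathcal W_d$ to $W^\circ$. As the plan we take an admissible pair which minimises $\max_n(x_n-x^\circ_n)$. Corollary \ref{cor:regret} still applies, so the algorithm is safe. When $W=W^\circ$, Proposition \ref{prop:error} and the last paragraph of the proof of Lemma \ref{lem:good} give $\Prob(\mathcal G_i^c)=O(i^{-4})$. Lemma \ref{lem:plan} gives $x_n\le x^\circ_n+o(1)$. Summing as in (iii), we get $\E[u^n_i]\le(x_n^\circ+o(1))s_i$, and Corollary \ref{cor:regret} gives the claim.
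\end{proof}

\section{Results for gossip networks}

We now add link faults to the gossip model, and let each agent know whom it has called. Let $\mathcal O$ be a finite message alphabet, such as $[K]$ or $\{0,1\}$. The input of agent $m$ lists the reply $Z^{m,n}\in\mathcal O$ which it has ready for each possible caller $n$. Agent $n$ calls $Q\sim P(n,\cdot)$, where $P$ is a stochastic matrix, and receives
\[
Y^n=(Q,O),\qquad O\sim F_{nQ}(\cdot\,|Z^{Q,n}).
\]
Each link $F_{nm}$ is an arbitrary channel from $\mathcal O$ to $\mathcal O$. We call this a \emph{gossip network}, and put
\[
\kappa(n,m):=P(n,m)\Capa(F_{nm}),
\]
where $\Capa$ is Shannon capacity in nats. There is an edge $m\to n$ exactly when $\kappa(n,m)>0$.

\textbf{Malicious agents:} Fix an integer $0\le f<N$. In an \emph{attack}, the inputs of a fixed unknown set of at most $f$ agents are chosen by an adversary, who knows the instance and sees the entire past of the system. An algorithm is \emph{$f$-consistent}, or \emph{$f$-safe}, if the corresponding bound of Section \ref{sec:setting} holds for every honest agent, every $\nu$, every gossip network and every attack. Let $\cC^f_\beta(W)$ be the set of $x\in[0,\infty)^N$ such that
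\begin{equation}\label{eq:gossipcut}
x(S)+\beta\sum_{n\in S}\ \sum_{m\notin S\cup M}\kappa(n,m)\ge1\qquad\text{for all disjoint $S,M$ with $S\ne\emptyset$, $|M|\le f$.}
\end{equation}

\begin{thm}\label{thm:gossip}
For gossip networks, Theorem \ref{thm:main} holds with $\cC^f_\beta$ in place of $\cC_\beta$, and with $f$-consistent and $f$-safe in place of consistent and safe. The regrets in (i)--(iii) are those incurred when no attack takes place, and in (iii) Algorithm \ref{alg} uses the plans described below. Part (i) holds even if $P$ is known to the agents.
\end{thm}
\begin{proof}
For the lower bound, fix $S$ and $M$ and let $U:=[N]\setminus(S\cup M)$. The capacity-achieving output law $F^*$ of a channel $F$ satisfies $\KL(F(\cdot\,|o),F^*)\le\Capa(F)$ for every input $o$ \cite[Theorem 4.5.1]{gallager}. For $n\in S$ and $m\in U$, replace $F_{nm}$ by the link which ignores its input and draws its output from $F^*_{nm}$. This gives a gossip network $W'$ with the same $P$.

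Define the hybrid law $\Prob'$ as in Lemma \ref{lem:lower}, using this $W'$. Consider the following attack on the instance $(\nu',W')$. The adversary simulates honest copies of all agents outside $S$, with rewards drawn from $\nu$, and feeds them the actual inputs of $S$ through simulated links. The agents in $M$ send the inputs of their copies. The agents in $S$ are unaffected by the inputs of $U$, so their histories have the same law as under $\Prob'$. The inequality of Lemma \ref{lem:lower} therefore follows from $f$-consistency. Its channel terms add up to at most $J(T)\sum_{n\in S}\sum_{m\in U}\kappa(n,m)$, and \eqref{eq:gossipcut} follows as in the proof of Theorem \ref{thm:main}(i).

For the upper bounds we change the grids and the admissibility condition. Let $\mathcal K^n_d$ consist of the gossip kernels for which all entries of $\hat P(n,\cdot)$ and of the links $\hat F_{nm}$ are positive multiples of $1/d$. These kernels have entries at least $d^{-2}$, and they approximate any gossip kernel to within $O(1/d)$. Let $\mathcal P_d$ consist of the laws under which the $N^2$ replies are independent, with marginal masses that are multiples of $1/d$, and take $q:=d^{N^2}$. Replace \eqref{eq:admissible} by
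\begin{equation}\label{eq:admissiblef}
\ell_i\,x(S)+L_i\sum_{n\in S}R_n(S\cup M)\ge\ell_i\qquad\text{for all $S,M$ as in \eqref{eq:gossipcut}.}
\end{equation}
Let $p^\circ$ be the product of capacity-achieving input laws of the links. Then $\MI_n(S\cup M;p^\circ,W)=\sum_{m\notin S\cup M}\kappa(n,m)$, and $p^\circ$ is a limit of members of $\mathcal P_d$. So when there is no attack, Lemmas \ref{lem:good} and \ref{lem:plan} hold with the same proofs.

It remains to prove Corollary \ref{cor:regret} for the honest agents under an attack by a set $M$, which may be empty. Let $B_i$ contain honest agents only. The adversary cannot influence the outcome of a trial once its size is fixed, so the only step to revisit is the use of Lemma \ref{lem:sound} in Lemma \ref{lem:persist}. Let $S$ be the set of honest holders of $\lambda$, and define $U$ as above. A term of $\Sigma_n(S\cup M)$ is zero in any round in which $n$ calls an agent in $S\cup M$, because its numerator and denominator then coincide. In the other rounds $n$ calls an agent in $U$, whose inputs are fixed by its label. Hence the joint law of the scores $\Sigma_n(S\cup M)$, $n\in S$, does not depend on what $M$ sends. It is the same as if the agents in $M$ were honest holders of $\lambda$.

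Lemma \ref{lem:sound}, applied to $S\cup M$, now shows that these scores are independent and have $\E[e^{\Sigma_n(S\cup M)}]\le1$. So all of $S$ pass with probability at most $\exp(-L_i\sum_{n\in S}R_n(S\cup M))$. Together with \eqref{eq:admissiblef} this proves Lemma \ref{lem:persist}, and the rest of the argument is unchanged.
\end{proof}

\textbf{Total regret:} For $f=0$ the optimal total regret has a combinatorial form. Write $\kappa(S):=\sum_{n\in S}\sum_{m\notin S}\kappa(n,m)$ for the capacity entering $S$.

\begin{cor}\label{cor:partition}
Let $\beta<\infty$. On any gossip network, the least value of $\limsup_T\sum_n\E[\Reg^n_T]/\log T$ among $0$-consistent algorithms is $c(\nu)\Gamma_\beta$, where
\[
\Gamma_\beta=\max\ \sum_{l=1}^r\big(1-\beta\kappa(S_l)\big)
\]
and the maximum is over all families $S_1,\dots,S_r$ of disjoint non-empty sets of agents. If $c(\nu)>0$, the centralised constant $c(\nu)$ is therefore attainable if and only if $\beta\sum_l\kappa(S_l)\ge r-1$ for every such family.
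\end{cor}
\begin{proof}
By Theorem \ref{thm:gossip} we must minimise $x([N])$ over the polyhedron $\cC^0_\beta(W)$. Adding the constraints for $S_1,\dots,S_r$ shows that the minimum is at least $\Gamma_\beta$. For the converse we use the standard uncrossing argument (see \cite{frank}). Let $x$ be a minimiser, and call a non-empty set $S$ tight if $x(S)+\beta\kappa(S)=1$. Every $n$ with $x_n>0$ lies in a tight set, as otherwise $x_n$ could be reduced. The function $S\mapsto x(S)+\beta\kappa(S)$ is submodular and is at least $1$ on non-empty sets, so the union of two intersecting tight sets is tight. The maximal tight sets $S_1,\dots,S_r$ are thus disjoint and cover the support of $x$. Hence $x([N])=\sum_l(1-\beta\kappa(S_l))\le\Gamma_\beta$.
\end{proof}

\textbf{Network configurations:} Suppose that each agent calls a uniformly random neighbour in a graph, and that every link has capacity $C$. Put $b:=\beta C$. The complete graph, the cycle and the star are the three networks simulated in \cite{newton}. For all three,
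\[
\Gamma_\beta=\max\{1,\ N(1-b)\}.
\]
The lower bound comes from the family $\{[N]\}$ and the family of singletons. For the upper bound, all three graphs have $\kappa(S)\ge C(N-|S|)/(N-1)$ for $S\ne\emptyset$. This bound is affine in $|S|$, so the constant vector $x_n=\max\{1/N,1-b\}$ need only be checked at $|S|=1$ and $|S|=N$.

For example, suppose that arm ids are in fact delivered without error, so that $C=\log K$, and let $A_j\sim\rho^j$. Then a $0$-consistent algorithm can match \eqref{eq:LR} on these graphs if and only if $\rho\le K^{N/(N-1)}$. Bottlenecks raise the threshold. For two cliques of size $N/2$ joined by one edge, the family of the two cliques shows that $b\ge N/4$ is necessary.

On the complete graph, guarding against $f$ malicious agents makes the optimal share of each agent
\[
\max\Big\{\frac1{N-f},\ 1-b\,\frac{N-1-f}{N-1}\Big\}.
\]
Indeed, a constant vector is optimal by symmetry and convexity. With $|M|=f$, the left side of \eqref{eq:gossipcut} is then concave in $|S|$, so only $|S|=1$ and $|S|=N-f$ matter.

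\section{Discussion}

We have determined the asymptotic regret of decentralised bandits when the network is as unknown as the arms (Theorem \ref{thm:main}). The conclusion of \cite{newton}, that limited communication is asymptotically free, survives arbitrary memoryless faults which leave the network strongly connected. It breaks down when the number of rounds is a small multiple of $\log T$, and from then on the regret is set by the information which can cross each cut.

Several questions remain. Our results concern the leading term only. The lower-order terms of Algorithm \ref{alg} are very large, and a practical algorithm with the same constant would be valuable. The analysis uses the independence of the noise across rounds and receivers, and we do not know the answer without it. Finally, Theorem \ref{thm:gossip} gives the exact cost of being prepared for malicious agents, but during an attack it guarantees only the single-agent constant. Blocking rules such as those of \cite{vial1,vial2} may allow some of the benefit of collaboration to be kept in that case too.

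\begin{thebibliography}{99}
\small
\bibitem{chawla} R.~Chawla, A.~Sankararaman, A.~Ganesh and S.~Shakkottai. The gossiping insert-eliminate algorithm for multi-agent bandits. In \emph{AISTATS}, 2020.
\bibitem{elgamal} A.~El Gamal and Y.-H.~Kim. \emph{Network Information Theory}. Cambridge University Press, 2011.
\bibitem{frank} A.~Frank. \emph{Connections in Combinatorial Optimization}. Oxford University Press, 2011.
\bibitem{gallager} R.~G.~Gallager. \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem{garivier} A.~Garivier and O.~Capp\'e. The KL-UCB algorithm for bounded stochastic bandits and beyond. In \emph{COLT}, 2011.
\bibitem{graves} T.~L.~Graves and T.~L.~Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. \emph{SIAM J. Control Optim.}, 35(3), 1997.
\bibitem{jakovetic} D.~Jakoveti\'c, J.~M.~F.~Moura and J.~Xavier. Distributed detection over noisy networks: large deviations analysis. arXiv:1108.1410, 2011.
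\bibitem{karakas} M.~Karakas, O.~Hanna, L.~F.~Yang and C.~Fragouli. Best-arm identification with noisy actuation. arXiv:2604.02255, 2026.
\bibitem{lai} T.~L.~Lai and H.~Robbins. Asymptotically efficient adaptive allocation rules. \emph{Adv. Appl. Math.}, 6(1), 1985.
\bibitem{optimism} T.~Lattimore and C.~Szepesv\'ari. The end of optimism? An asymptotic analysis of finite-armed linear bandits. In \emph{AISTATS}, 2017.
\bibitem{book} T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem{madhushani} U.~Madhushani, A.~Dubey, N.~E.~Leonard and A.~Pentland. One more step towards reality: cooperative bandits with imperfect communication. arXiv:2111.12482, 2021.
\bibitem{mayekar} P.~Mayekar, J.~Scarlett and V.~Y.~F.~Tan. Communication-constrained bandits under additive Gaussian noise. In \emph{ICML}, 2023.
\bibitem{newton} C.~Newton, A.~Ganesh and H.~Reeve. Asymptotic optimality for decentralised bandits. arXiv:2109.09427, 2021.
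\bibitem{ppv} Y.~Polyanskiy, H.~V.~Poor and S.~Verd\'u. Channel coding rate in the finite blocklength regime. \emph{IEEE Trans. Inform. Theory}, 56(5), 2010.
\bibitem{sankararaman} A.~Sankararaman, A.~Ganesh and S.~Shakkottai. Social learning in multi agent multi armed bandits. arXiv:1910.02100, 2019.
\bibitem{shannon} C.~E.~Shannon. Certain results in coding theory for noisy channels. \emph{Information and Control}, 1(1), 1957.
\bibitem{sreekumar} S.~Sreekumar and D.~G\"und\"uz. Distributed hypothesis testing over discrete memoryless channels. arXiv:1802.07665, 2018.
\bibitem{vial1} D.~Vial, S.~Shakkottai and R.~Srikant. Robust multi-agent multi-armed bandits. arXiv:2007.03812, 2020.
\bibitem{vial2} D.~Vial, S.~Shakkottai and R.~Srikant. Robust multi-agent bandits over undirected graphs. arXiv:2203.00076, 2022.
\bibitem{wang} P.-A.~Wang, A.~Proutiere, K.~Ariu, Y.~Jedra and A.~Russo. Optimal algorithms for multiplayer multi-armed bandits. In \emph{AISTATS}, 2020.
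\bibitem{yamamoto} H.~Yamamoto and K.~Itoh. Asymptotic performance of a modified Schalkwijk--Barron scheme for channels with noiseless feedback. \emph{IEEE Trans. Inform. Theory}, 25(6), 1979.
\bibitem{zhang} R.~Zhang, H.~Miyamoto, R.~Combes and S.~Yang. An efficient synchronization scheme for distributed bandits. arXiv:2611.09806, 2026.
\end{thebibliography}

\end{document}
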